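\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem*{defn}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Sc}{\mathfrak{S}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title[Input Redundancy under Constraints: A Proof by Delays]
{Preservation of Input Redundancy under Constraints:\\
A Proof by Superposition of Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system is input redundant if, from some initial state, two different inputs
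generate the same output. For a finite-dimensional linear time-invariant system
with this property, Tr\'egou\"et and Kreiss proved that redundancy persists,
under arbitrary input and state constraints, along every admissible trajectory
that spends a time interval in the interior of the constraint sets. Their proof
rests on geometric control theory. This note proves their theorem in full,
directly from the definition of redundancy. If the state has dimension $n$, then
among $n+1$ delayed copies of a trajectory with zero output, some non trivial
combination has zero state at a prescribed instant, and can be switched off
there. Besides linearity and time invariance, this construction uses only the
fact that $n+1$ vectors of $\real^n$ are linearly dependent.
\end{abstract}

\maketitle

\section{Introduction}

This note takes up the main result of Tr\'egou\"et and Kreiss
\cite[Th.~4.1]{TK} on input redundancy (IR),\footnote{The same abbreviation
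serves for the adjective. Results of \cite{TK} are numbered as in the extended
version.} and gives it a short and self-contained proof. The result concerns the
system $\Sigma$ described by
\begin{equation}\label{eq:sys}
  \dot x(t)=Ax(t)+Bu(t),\quad x(0)=x_0,\qquad y(t)=Cx(t)+Du(t),
\end{equation}
with constant matrices and with $u(t)\in\real^m$, $x(t)\in\real^n$,
$y(t)\in\real^p$. Following \cite{KT}, $\Sigma$ is called IR when it is not
left-invertible, that is, when some pair $(x_0,y)$ results from two different
inputs.

Once $u(t)$ and $x(t)$ are confined to sets $\U$ and $\X$, all these inputs but
one may become forbidden. The theorem of \cite{TK} rules this out if an
admissible trajectory producing $(x_0,y)$ stays for a while in the interior of
$\U\times\X$. The condition on the state is dropped if $B$ and $D$ have a common
non zero kernel vector. The strategy of \cite{TK}, which is kept here, is to add
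to the trajectory a small increment that is invisible at the output and is
supported in a short time window. The difficulty is to produce such an
increment, since the definition of IR says nothing about supports. Two classical
tools can do so.
\begin{enumerate}[(i)]
\item \emph{Geometric methods} are those used in \cite{TK}. By
  \cite[Th.~3.2]{KT}, if $\Sigma$ is IR then either $\Ker B\cap\Ker D$ or the
  controllable weakly unobservable subspace is non trivial. In the second case,
  a feedback making this subspace invariant and unobservable is selected, and the
  dynamics on the subspace is shown to be controllable (see
  \cite[Chap.~7]{TSH}). A reachability Gramian then steers the state away from
  the origin and back within the window.
\item \emph{Polynomial methods}, familiar from behavioral theory \cite{PW},
  provide an alternative. By Laplace transform, IR implies that the system
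  matrix of $\Sigma$ has dependent columns over the field of rational functions.
  Clearing denominators gives a polynomial kernel vector. This vector is then
  applied, as a differential operator, to a smooth bump function.
\end{enumerate}
Both routes convert IR into an algebraic property of $(A,B,C,D)$, and then
convert this property back into a signal. Neither conversion is needed. The
definition of IR already supplies an invisible increment, and delayed copies of
it can be made to cancel each other's state.

\begin{exmp}\label{ex:tent}
Take the system $\dot x=-x+u_a+u_b$, $y=x+u_a$ of \cite[Ex.~1.1]{TK}. From
$x_0=0$, the input $v(t)=[-t,\;1+2t]^\intercal$ yields the state $z(t)=t$ and a
zero output. Both $v$ and $z$ are taken to be zero for $t<0$. Let $h>0$.
\begin{enumerate}[(i)]
\item If $v$ is merely switched off at time $2h$, the remaining state shows up
  at the output: $y(t)=2he^{-(t-2h)}$ for $t>2h$.
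\item Apply $v(t)-2v(t-h)$ instead. The output is again zero, and the state at
  time $2h$ is now $z(2h)-2z(h)=0$. This input can therefore be switched off at
  $2h$ without any effect on the output. It is non zero, because it equals $v$
  on $[0,h[$.
\end{enumerate}
\end{exmp}

The contributions are the following. 1)~The device of Ex.~\ref{ex:tent} is shown
to work for every IR system \eqref{eq:sys}, with $n+1$ copies in place of two
(Lem.~\ref{lem:delay}). This proves \cite[Th.~4.1]{TK}, restated as
Th.~\ref{th:main}, with no characterization of left-invertibility, no
controllability result and no transform. 2)~As a byproduct, a variant is
obtained in which interiors are relative to the affine hulls of $\U$ and $\X$,
and IR is assumed of the constrained system instead of $\Sigma$
(Th.~\ref{th:rel}).

What is proposed in 1) is a proof, not a new fact: the existence of short
invisible increments follows from either (i) or (ii). The idea also has
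relatives in discrete time, where invertibility is tested on input strings whose
length is bounded in terms of $n$ \cite{SM,Wi}, and where shifts of short
trajectories serve as generators of a system \cite{Fo}. I am not aware of an
earlier use of the continuous-time argument given here.

Section~\ref{sec:context} recalls the setting. Section~\ref{sec:general} states
the theorem and Section~\ref{sec:rel} its variant. The proofs are in
Appendix~\ref{ap:inc}, and they invoke no result from the references.

\paragraph*{Notations}
The Euclidean norm is $\|\cdot\|$, and $\0$ is a zero vector or a zero signal.
Signals that agree almost everywhere are regarded as equal, so $v\neq\0$ means
that $v(t)\neq\0$ on a set of positive measure. The interior of a set
$\mathcal S$ is $\inte(\mathcal S)$, its affine hull is $\aff(\mathcal S)$, and
its interior relative to $\aff(\mathcal S)$ is $\ri(\mathcal S)$.

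\section{Context of the study}\label{sec:context}

The framework is that of \cite[Sec.~2 and~3]{TK}, reduced to what is needed
below.

\subsection{Trajectories with and without constraints}

An \emph{input} is a piecewise continuous and exponentially bounded signal with
values in $\real^m$, which vanishes for $t<0$. In particular, on each bounded
interval an input is bounded and has finitely many discontinuities. Let
$\Q_\Sigma(x_0)$ be the set of triples $(u,x,y)$ where $u$ is an input, and $x$
and $y$ are the continuous state and the output that \eqref{eq:sys} associates
with $u$ and $x_0$.

Let $\U\subseteq\real^m$ and $\X\subseteq\real^n$ be arbitrary sets. The
constrained system $\Sc$ has the trajectories
\[
  \Q(x_0)\coloneqq\{(u,x,y)\in\Q_\Sigma(x_0):
  u(t)\in\U \text{ and } x(t)\in\X \text{ for all } t\geq0\}.
\]
A pair $(x_0,y)$ is \emph{admissible} if $(u,x,y)\in\Q(x_0)$ for some $(u,x)$.

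\subsection{IR pairs and IR systems}

\begin{defn}[IR]
A pair $(x_0,y)$ is \emph{IR for $\Sc$} if $\Q(x_0)$ contains triples
$(u_1,x_1,y)$ and $(u_2,x_2,y)$ with $u_1\neq u_2$. System $\Sc$ is \emph{IR} if
it has an IR pair. The same terms apply to $\Sigma$, with $\Q_\Sigma$ in place
of $\Q$.
\end{defn}

\section{General results}\label{sec:general}

Put $\rho\coloneqq\dim(\Ker B\cap\Ker D)$. Given $(u,x,y)\in\Q(x_0)$, call an
instant $t\geq0$ \emph{interior} if
\begin{itemize}
\item $u(t)\in\inte(\U)$, in the case $\rho>0$;
\item $u(t)\in\inte(\U)$ and $x(t)\in\inte(\X)$, in the case $\rho=0$.
\end{itemize}

\begin{thm}[Tr\'egou\"et and Kreiss]\label{th:main}
Let $\Sigma$ be IR and let $(u,x,y)\in\Q(x_0)$. The pair $(x_0,y)$ is IR for
$\Sc$ under either of the following conditions:
\begin{enumerate}[(i)]
\item for some $0\leq t_0<t_f$, every $t\in\;]t_0,t_f[$ is interior;
\item $u$ is right-continuous at some interior instant $\tau$.
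\end{enumerate}
\end{thm}

The statement with (i) is exactly \cite[Th.~4.1]{TK}. Condition (ii) is recorded
because it is all that the proof uses. Its contrapositive, below, contains
\cite[Cor.~2]{TK}, so the separate topological argument of \cite[App.~C]{TK} is
no longer required.

\begin{cor}
Let $\Sigma$ be IR, let $(u,x,y)\in\Q(x_0)$, and suppose that $(x_0,y)$ is not
IR for $\Sc$. At every $t\geq0$ where $u$ is right-continuous:
\begin{itemize}
\item if $\rho>0$, then $u(t)\in\U\setminus\inte(\U)$;
\item if $\rho=0$, then $u(t)\in\U\setminus\inte(\U)$ or
      $x(t)\in\X\setminus\inte(\X)$.
\end{itemize}
\end{cor}

\section{Constraints with empty interior}\label{sec:rel}

Th.~\ref{th:main} is silent when $\inte(\U)$ is empty, as happens when the
inputs are non negative fractions adding up to one. A superposition of delayed
copies, however, never leaves a subspace that contains the original signal. The
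same proof therefore gives the next result, still for arbitrary $\U$ and $\X$.

\begin{thm}\label{th:rel}
Let $(u,x,y)\in\Q(x_0)$. Suppose that $u(\tau)\in\ri(\U)$ and
$x(\tau)\in\ri(\X)$ at some $\tau\geq0$ where $u$ is right-continuous. Then
$(x_0,y)$ is IR for $\Sc$ if and only if $\Sc$ is IR.
\end{thm}

Linear subspaces coincide with their relative interiors. For linear $\U$ and
$\X$, one thus recovers the part of \cite[Th.~5.1]{TK} saying that all
admissible pairs are IR as soon as one of them is.

\section{Conclusions}

The preservation theorem of \cite{TK} follows from three features of
\eqref{eq:sys}. Time invariance turns one invisible increment into as many
independent ones as desired, all starting in a given window. Linearity allows
them to be combined. Finite dimension of the state forces some non zero
combination to be at rest at the end of the window. The geometric theory of
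\cite{KT,TK} remains the tool for deciding from $(A,B,C,D)$ whether a system is
IR, but it is not needed to carry this property over to the constrained system.

\appendix

\section{Incremental analysis}\label{ap:inc}

\subsection{Confining an increment to a time window}

Call $(v,z)$ an \emph{invisible increment} if $(v,z,\0)\in\Q_\Sigma(\0)$, and
set $(v,z)(t)=\0$ for $t<0$. Since \eqref{eq:sys} is linear and time-invariant,
delays and linear combinations of invisible increments are invisible increments.

\begin{lem}\label{lem:delay}
Let $(v,z)$ be an invisible increment with $v\neq\0$, and let $0\leq a<b$. Then
there is a bounded invisible increment $(\tilde u,\tilde x)$ with
$\tilde u\neq\0$ which vanishes outside $[a,b]$. Its values are linear
combinations of values of $(v,z)$.
\end{lem}

\begin{proof}
Let $\theta\geq0$ be the largest time such that $\int_0^\theta\|v(t)\|\,dt=0$.
It exists because $v\neq\0$. As $z(\theta)=\0$, the signal
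$t\mapsto(v,z)(\theta+t)$, $t\geq0$, is again an invisible increment. Replacing
$(v,z)$ by it, we may assume that
\begin{equation}\label{eq:onset}
  \int_0^h\|v(t)\|\,dt>0\quad\text{for all } h>0.
\end{equation}

Put $h\coloneqq(b-a)/(n+1)$ and $s_i\coloneqq a+ih$ for $i=0,\dots,n$. The $n+1$
vectors $z(b-s_i)$ lie in $\real^n$, so there are reals $c_0,\dots,c_n$, not all
zero, with
\begin{equation}\label{eq:dep}
  \sum_{i=0}^n c_i\,z(b-s_i)=\0.
\end{equation}
Define
\[
  (\tilde u,\tilde x)(t)\coloneqq
  \begin{cases}
    \sum_{i=0}^n c_i\,(v,z)(t-s_i), & t\leq b,\\
    \0, & t>b.
  \end{cases}
\]
This signal vanishes outside $[a,b]$, and it is piecewise continuous and
bounded. On $[0,b]$ it coincides with an invisible increment, whose state at
time $b$ is $\0$ by \eqref{eq:dep}. From there on, the zero input keeps both
state and output at $\0$. Hence $(\tilde u,\tilde x)$ is an invisible increment.

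Finally, let $j$ be the smallest index with $c_j\neq0$. On
$[s_j,s_j+h[\;\subseteq[a,b]$ the later copies have not yet started, so
$\tilde u(t)=c_j\,v(t-s_j)$. By \eqref{eq:onset}, $\tilde u\neq\0$.
\end{proof}

\subsection{Proof of Th.~\ref{th:main}}\label{ap:main}

Condition (i) implies (ii), since $u$ is continuous at some point of
$]t_0,t_f[$. Assume (ii). Choose $r>0$ so that $\U$ contains the closed ball of
radius $2r$ about $u(\tau)$ and, if $\rho=0$, so that $\X$ contains the closed
ball of radius $2r$ about $x(\tau)$. By right-continuity, there is $b>\tau$ such
that
\begin{equation}\label{eq:margin}
  \|u(t)-u(\tau)\|\leq r\quad\text{and}\quad\|x(t)-x(\tau)\|\leq r
  \qquad\text{for all } t\in[\tau,b].
\end{equation}

If $\rho>0$, add to $u$, on $[\tau,b]$ only, a constant vector of
$\Ker B\cap\Ker D$ of norm $r$. The new input differs from $u$, takes its values
in $\U$ by \eqref{eq:margin}, and produces the same state and the same output.
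So $(x_0,y)$ is IR for $\Sc$.

If $\rho=0$, use the assumption that $\Sigma$ is IR. Two of its trajectories
have the same initial state, the same output and different inputs, so their
difference is an invisible increment $(v,z)$ with $v\neq\0$. Let
$(\tilde u,\tilde x)$ be given by Lem.~\ref{lem:delay} on $[\tau,b]$. Multiply
it by a positive constant so that $\|\tilde u(t)\|\leq r$ and
$\|\tilde x(t)\|\leq r$ for all $t$. By linearity,
$(u+\tilde u,x+\tilde x,y)\in\Q_\Sigma(x_0)$. This triple meets the constraints
on $[\tau,b]$ by \eqref{eq:margin} and the choice of $r$, and it equals
$(u,x,y)$ elsewhere. It thus belongs to $\Q(x_0)$. Since $\tilde u\neq\0$, the
pair $(x_0,y)$ is IR for $\Sc$.\qed

\subsection{Proof of Th.~\ref{th:rel}}

If $(x_0,y)$ is IR for $\Sc$, then $\Sc$ is IR by definition. Conversely, let
$\Sc$ be IR, and let $\U_0$ and $\X_0$ be the linear subspaces parallel to
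$\aff(\U)$ and $\aff(\X)$. Subtracting two constrained trajectories that witness
an IR pair gives an invisible increment $(v,z)$ with $v\neq\0$ and with values
in $\U_0\times\X_0$.

Choose $r>0$ so that $\U$ contains all points of $\aff(\U)$ within distance $2r$
of $u(\tau)$, and $\X$ contains all points of $\aff(\X)$ within distance $2r$ of
$x(\tau)$. Choose $b>\tau$ satisfying \eqref{eq:margin}. Apply
Lem.~\ref{lem:delay} to $(v,z)$ on $[\tau,b]$, and scale the result
$(\tilde u,\tilde x)$ as in Appendix~\ref{ap:main}. Its values lie in
$\U_0\times\X_0$, so those of $(u+\tilde u,x+\tilde x)$ lie in
$\aff(\U)\times\aff(\X)$. On $[\tau,b]$, they therefore lie in $\U\times\X$ by
\eqref{eq:margin} and the choice of $r$. Elsewhere, they are those of $(u,x)$.
Hence $(u+\tilde u,x+\tilde x,y)\in\Q(x_0)$ with $\tilde u\neq\0$, and $(x_0,y)$
is IR for $\Sc$.\qed

\end{document}
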